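\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\tn}[1]{\lVert #1\rVert_{T,p}}

\title{\bfseries Reinforcement Learning with Temporally Correlated Transition Predictions: A Statistical--Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive forecasts are usually correlated, but the Bellman theory of multi-step transition predictions assumes that they are independent. We remove this assumption for discounted finite MDPs under block feedback, where a $K$-step prediction arrives every $K$ periods. We ask only that the optimal Bayesian value be linear in observed features. For every such prediction process, a near-optimal policy can be learned from one stream, with the same dependence on the discount factor $\gamma$, on $K$, and on the accuracy as in the independent case. Our main result is that computational efficiency does not survive. Let $L=(1-\gamma^K)^{-1}$ be the effective number of blocks. Under a standard hardness assumption for learning with errors, learning takes time $\exp(L^{1/2-o(1)})$ on instances of size $\exp(O(\log^2L))$. This holds although no exploration is needed and only consecutive predictions are dependent. The proof makes the within-block dynamic program run an interactive proof. Conversely, we give an algorithm whose running time has exponent $L$ times logarithmic factors. For storage control with concave rewards, we give a polynomial-time algorithm for every $K$.
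\end{abstract}

\section{Introduction}

Operators of batteries, fleets, and supply chains receive new forecasts at regular intervals. These forecasts are strongly related to one another. Today's wind forecast says much about tomorrow's, and hence about how much energy should be left in storage tonight.

\citet{lu} developed a Bellman theory for Markov decision processes (MDPs) with such forecasts. In their block-feedback protocol, a prediction of the next $K$ transitions is revealed every $K$ periods. When predictions are independent across blocks, one vector on the original state space, the Bayesian value, summarizes the future. Their algorithm BF--BOLA learns it in polynomial time and at the minimax rate. They leave temporally correlated predictions as an open problem.

With correlation, however, the Bayesian value depends on what has been observed. It is a function of a continuous, high-dimensional history, and must be approximated. The basic modeling assumption is \emph{realizability}: the optimal value is linear in some features of this history. The setting appears favorable for learning. Predictions do not depend on the actions, and they reveal the transition rows of every policy, so nothing has to be explored. For optimal stopping, these properties are known to make least-squares methods converge \citep{tvr}.

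In this work, we show that for general MDPs these properties preserve the sample complexity of the independent theory and do not preserve its running time. The time needed is exponential in a power of the number of blocks in the effective horizon.

\subsection{Main Contributions}

Throughout, $H=(1-\gamma)^{-1}$, $\beta=\gamma^K$, and $L=(1-\beta)^{-1}$. These satisfy $H/K\le L\le 1+H/K$.

\subsubsection{Sample Complexity under Arbitrary Correlation}
With $d$ features and state space $\cS$, we learn a policy with average loss $\varepsilon$ from
\[
\widetilde O\!\left(1+\frac{|\cS|d\,\gamma^{2K}}{(1-\gamma)^2(1-\gamma^K)\varepsilon^2}\right)
\]
consecutive predictions (Corollary~\ref{cor:stat}). The process need not be stationary, Markov, or mixing. Apart from the number of parameters $|\cS|d$, this is the minimax rate for independent predictions.

\subsubsection{An Exponential Lower Bound in the Number of Blocks}
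We reduce learning with errors (LWE) in dimension $\Theta(\sqrt L)$ to policy learning (Theorem~\ref{thm:hard}). The Bayesian value in the hard instance is exactly linear, and the predictions are calibrated. The reduction gives a conditional lower bound of $\exp(L^{1/2-o(1)})$ and excludes every algorithm that is quasi-polynomial in the problem parameters. Theorem~\ref{thm:upper} gives an upper bound with exponent linear in $L$, up to logarithmic factors. We do not close the gap between the powers $1/2$ and $1$.

\subsubsection{Polynomial-Time Learning for Storage Control}
The motivating application escapes the lower bound. With concave rewards, the Bellman update of a storage problem contracts marginal values in the Euclidean norm. A projected linear update then learns in polynomial time for every $K$ (Theorem~\ref{thm:storage}).

\subsection{Related Literature}

\subsubsection{Lookahead and Exogenous Information}
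The closest work is \citet{lu}, whose protocol we use. \citet{pla-exo} give minimax bounds for independent exogenous contexts. \citet{merlis} and \citet{pla-near} study multi-step lookahead with outcomes that are independent over time, where exact planning is NP-hard \citep{pla-hard}. Our lower bound concerns learning: planning in our hard instance is easy once its law is known. For Markov exogenous inputs, \citet{liang} and \citet{maran} obtain regret bounds that grow with the number of exogenous states. Given independent exogenous trajectories, one can search a policy class by replaying them \citep{sinclair}. \citet{abbasi} compete with a policy class under adversarial transitions when all policies mix. We use a single trajectory and no mixing.

\subsubsection{Value Function Approximation}
\citet{tvr} show that the projected Bellman operator is a contraction for optimal stopping. For general control, \citet{xie} show that realizability and strong data coverage suffice statistically, by comparing all pairs of candidate functions. Our upper bound combines $L_p$ error propagation \citep{munos} with defensive forecasting \citep{vovk}. Calibration has been applied to policy evaluation by \citet{laan}. Learning the slopes of a concave storage value follows \citet{np}, who use a lookup table over information states.

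\subsubsection{Computational Lower Bounds}
\citet{kane22,kane23} prove computational hardness, including exponential hardness, for reinforcement learning with linear optimal values. Their learner must find a rewarding path in an exponentially large controlled state space. Our learner observes every transition row in every block. \citet{abbasi} relate adversarial transitions to agnostic parity learning, without realizability. Our construction uses four known ideas: the sum-check protocol \citep{lfkn}, public-coin protocols viewed as decision problems \citep{papa}, periodic functions of a hidden linear form as a source of hardness \citep{kk,tiegel}, and the simulation of LWE encryptions of linear functions of the secret \citep{acps}. To our knowledge, their use to construct a hidden solution of a Bellman equation is new.

\section{Model and Decision Protocol}

\subsection{Correlated Transition Predictions}

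The state and action spaces $\cS$ and $\cA$ are finite, the reward $r:\cS\times\cA\to[0,1]$ is known, and $\gamma\in(0,1)$. Blocks are numbered $b=1,2,\ldots$ and have phases $j=0,\ldots,K-1$. The prediction $\Sigma_b$ is revealed when block $b$ begins. It lists a next-state distribution $\Sigma_{b,j}(\cdot\mid s,a)$ for each phase, state, and action. Rows that the forecaster does not cover are taken to be known and are included in $\Sigma_b$.

\begin{assumption}[Exogenous predictions]\label{as:exo}
The predictions are adapted to a filtration $(\cF_b)$ that the actions do not affect. Conditional on $\cF_\infty$ and on all states and actions so far, the next state at phase $j$ of block $b$ has law $\Sigma_{b,j}(\cdot\mid s,a)$, where $(s,a)$ is the current pair.
\end{assumption}

This assumption is in force throughout. It places no restriction on the joint law of the predictions, and $\cF_b$ may contain side information.

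\subsection{Decision Making under Block Feedback}

A \emph{block rule} chooses the actions within one block, using state feedback and possibly randomization. A \emph{policy} $\pi$ is an adapted sequence of block rules. An independent random seed may be included in $\cF_1$. Let $r_b^\pi\in\mathbb R^{\cS}$ be the expected discounted reward within block $b$, and let $M_b^\pi$ be the transition matrix from the start of the block to its end. The return from the start of block $b$, given all predictions, is the vector
\[
G_b^\pi=\sum_{c\ge b}\beta^{c-b}M_b^\pi\cdots M_{c-1}^\pi r_c^\pi\in[0,H]^{\cS}.
\]
For a terminal value $v\in\mathbb R^{\cS}$, let $J_b(v)$ be the maximum of $r_b^\pi+\beta M_b^\pi v$ over block rules. Backward induction computes it in $O(K|\cS|^2|\cA|)$ operations, together with a maximizing rule, which we call \emph{greedy for $v$}. The map $J_b$ is monotone, is $\beta$-Lipschitz in the infinity norm, and maps $[0,H]^{\cS}$ into itself.

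\section{Bellman Theory under Temporal Correlation}

\subsection{The Bayesian Value Process}

The Bayesian value is now a random vector that changes from block to block.

\begin{theorem}[Bellman Optimality Equation]\label{thm:bellman}
There is a unique adapted process $V_b\in[0,H]^{\cS}$ such that
\begin{equation}\label{eq:bellman}
V_b=\E\bigl[J_{b+1}(V_{b+1})\mid\cF_b\bigr],\qquad b\ge1.
\end{equation}
Every policy satisfies $\E[G_b^\pi\mid\cF_b]\le J_b(V_b)$. Equality holds for the policy that is greedy for $V_b$ in every block $b$.
\end{theorem}

The proof is the usual contraction argument and appears in Appendix~\ref{app:bellman}. For independent and identically distributed predictions without side information, $V_b$ is the constant vector of \citet{lu}.

\subsection{Learning Objective}

The learner does not know the law of the predictions. At the start of block $b$, it observes $\Sigma_b$ and an $\cF_b$-measurable feature vector $\phi_b\in\mathbb R^d$ with $\|\phi_b\|_2\le1$. We compare it with the optimal policy, from the worst starting state:
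\[
\Loss_T(\pi):=\max_{s\in\cS}\frac1T\sum_{b=1}^T\E\bigl[J_b(V_b)(s)-G_b^\pi(s)\bigr].
\]

\begin{definition}[Approximation error]
Fix $B\ge1$. For $p\ge1$, let
\[
\eta_p:=\min_{\|\theta_s\|_2\le B,\ s\in\cS}\left(\frac1T\sum_{b=1}^T\E\max_{s}\bigl|V_b(s)/H-\langle\theta_s,\phi_b\rangle\bigr|^p\right)^{1/p}.
\]
The instance is \emph{realizable} if $V_b(s)=H\langle\theta_s,\phi_b\rangle$ for all $b$ and $s$, for some such vectors $\theta_s$.
\end{definition}

Realizability concerns only the optimal value. We do not assume that Bellman updates of linear functions are linear.

\section{Sample-Efficient Learning}\label{sec:stat}

\subsection{Combining Policies through Their Flows}

Let $\Pi$ be a finite set of policies, each of which is greedy in every block for some vector in $[0,H]^{\cS}$. Switching among them at random can perform worse than all of them, because one policy may lead to states that another handles poorly. The following algorithm instead follows each policy in proportion to the flow that this policy has sent to the current state.

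Set $\nu_0=0$ and fix a step size $\lambda>0$. In block $b$:
\begin{enumerate}
\item For each $(\pi,s)$ and $c<b$, compute $G_c^\pi(s)-G_c^{\widehat\pi}(s)$ with both series truncated after block $b-1$, where $\widehat\pi$ is the learner's own policy. Let $Z_b(\pi,s)$ be the sum over $c<b$.
\item If $b\le T$, let $w_b$ be the distribution on $\Pi\times\cS$ proportional to $\exp(\lambda Z_b)$. Otherwise let $w_b=0$.
\item Update the row vectors $\nu_b(\pi,\cdot)=w_b(\pi,\cdot)+\beta\,\nu_{b-1}(\pi,\cdot)M_{b-1}^\pi$.
\item From starting state $s$, follow the block rule of $\pi$ with probability proportional to $\nu_b(\pi,s)$. If these weights all vanish, follow any $\pi\in\Pi$.
\end{enumerate}

\subsection{Sample Complexity Guarantees}

\begin{theorem}[Regret for Arbitrary Prediction Sequences]\label{thm:stat}
For a step size depending only on $\gamma,K,T,|\Pi|,|\cS|$, and for every sequence of predictions,
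\[
\max_{\pi\in\Pi,\ s\in\cS}\frac1T\sum_{b=1}^T\bigl(G_b^\pi(s)-G_b^{\widehat\pi}(s)\bigr)\le4\beta H\sqrt{\frac{L\log(|\Pi||\cS|)}{T}}.
\]
\end{theorem}

\begin{corollary}[Policy Learning]\label{cor:stat}
There is a learner such that, for every prediction process,
\[
\Loss_T\le2\beta HL\,\eta_1+9\beta H\sqrt{\frac{L|\cS|d\log(3BT)}{T}}.
\]
\end{corollary}

Appendix~\ref{app:stat} contains both proofs. In the realizable case, $\widetilde O(1+|\cS|d\beta^2H^2L/\varepsilon^2)$ predictions suffice for loss $\varepsilon$. In particular, the factor $\gamma^{2K}$ found by \citet{lu} does not rely on independence. The learner in the corollary enumerates a net of parameters, so its running time is exponential in $|\cS|d$.

\section{The Computational Cost of Correlation}

Write $N:=|\cS|+|\cA|+K+d+B+H+1/\varepsilon$ for the size of the problem. Corollary~\ref{cor:stat} uses $\mathrm{poly}(N)$ predictions. We now ask how much time is needed.

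\subsection{Upper Bound by Calibrated Value Forecasts}\label{sec:upper}

Let $p$ be the smallest even integer with $p\ge2$ and $|\cS|^{1/p}\le\beta^{-1/2}$. Then
\[
p\le2+2(H/K)\log|\cS|.
\]
The learner chooses a forecast $\xi_b\in[0,1]^{\cS}$ and is greedy for $H\xi_b$. The target of this forecast is $y_b:=J_{b+1}(H\xi_{b+1})/H$. When $\xi_b$ is chosen, the targets $y_c$ with $c\le b-2$ are known. For each state $s$, form the polynomial
\[
Q_{b,s}(t):=\sum_{c\le b-2}\bigl(y_c(s)-\xi_c(s)\bigr)\bigl(t\,\xi_c(s)+\langle\phi_b,\phi_c\rangle\bigr)^{p-1}.
\]
If $Q_{b,s}(1)\ge0$, set $\xi_b(s)=1$. Otherwise, if $Q_{b,s}(0)\le0$, set $\xi_b(s)=0$. In the remaining case, use bisection to find $\xi_b(s)\in[0,1]$ with $|Q_{b,s}(\xi_b(s))|\le1$.

\begin{theorem}[Computational Upper Bound]\label{thm:upper}
This learner uses $\mathrm{poly}(T,p,d,|\cS|,|\cA|,K)$ arithmetic operations in its first $T$ blocks. For every prediction process,
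\[
\Loss_T\le HL^2\bigl(8\eta_p+13B\,T^{-1/(2p)}\bigr).
\]
On realizable instances, it therefore reaches loss $\varepsilon$ in time $N^{O(p)}\le\exp(O(L\log^2N))$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The running time is polynomial when $K\ge H\log|\cS|$. For shorter predictions, the exponent grows like $H/K$.

\subsection{Exponential Lower Bound}

We next show that polynomial growth of the exponent in $H/K$ is unavoidable. Let $n=2^\ell$, let $q$ be the smallest prime above $n^3$, and write $\F=\mathbb Z/q\mathbb Z$. In the problem $\mathrm{LWE}_n$, a nonzero secret $u\in\{0,1\}^n$ must be recovered from independent samples
\[
\bigl(x,\ \langle u,x\rangle+\zeta\bmod q\bigr).
\]
Here $x$ is uniform in $\F^n$, and $\zeta$ is a centered Gaussian with standard deviation $q/10$, rounded to the nearest integer.

\begin{theorem}[Reduction from Learning with Errors]\label{thm:hard}
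Let $\ell\ge15$, $K\ge\ell+2$, and $L\ge1024n^2$. There is a family of instances, indexed by the secret $u$ and sharing $\cS,\cA,r$, with the following properties.
\begin{enumerate}
\item $|\cS|\le Kq^{2\ell+2}$ and $|\cA|\le q^3$. Each instance is realizable with $d=(n+1)^2$ and $B=2$, and $\phi_b$ is a function of $\Sigma_b$.
\item The predictions form a stationary Markov chain, and predictions two or more blocks apart are independent. Their rows average to one kernel $P$ in every phase, and every policy that ignores them sees the MDP with kernel $P$.
\item Suppose a learner attains $\Loss_T\le2^{-14}Hq^{-\ell}$ on every instance, and spends time $R\ge T$ on its first $T$ blocks. Then $\mathrm{LWE}_n$ can be solved for every secret, with probability at least $1/5$, from $T$ samples in time $\mathrm{poly}(R,|\cS|)$.
\end{enumerate}
\end{theorem}

The reduction is unconditional. By part 2, the instances meet every requirement of Assumption~2.1 in \citet{lu} except independence across blocks. To obtain a lower bound, we assume the following.

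\begin{assumption}[Hardness of LWE]\label{as:lwe}
For every $c>0$, no randomized algorithm running in time $2^{n^{1-c}}$ solves $\mathrm{LWE}_n$ with probability at least $1/5$ for every secret and all large $n$.
\end{assumption}

This is the binary-secret form of the problem of \citet{regev}. Binary secrets in dimension $n$ are as hard as uniform secrets in dimension of order $n/\log q$ \citep{blprs,micciancio}, for which the best known algorithms take exponential time.

\begin{corollary}[Statistical--Computational Gap]\label{cor:hard}
Under Assumption~\ref{as:lwe}, for every $c\in(0,1/2)$, no learner reaches loss $\varepsilon$ on all realizable instances in time
\[
\exp\bigl(L^{1/2-c}+(\log N)^{O(1)}\bigr).
\]
This remains true for instances with $N=\exp(O(\log^2L))$.
\end{corollary}

Appendix~\ref{app:hard} proves both results. The construction works as follows. Each prediction carries a random vector $x$. A state contains an assertion about $u$ and a guess $\alpha$ for $\langle u,x\rangle$. If the assertion is true, the state has a bonus value, which is a parabola in $\langle u,x\rangle-\alpha$ and hence linear in quadratic features of $x$. Discounting removes a fraction $1/L$ of this bonus in each block, and rewards must restore it without revealing $u$.

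Subtracting a cosine of period $q$ from the parabola lowers its maximum by a fraction of order $n^{-2}$. When $L$ is a large multiple of $n^2$, the lowered profile therefore fits below the discounted value of the best next state. The MDP can pay this profile by sending the decision maker to that state with a suitable probability. It obtains the correct probability without knowing $u$, because the decision maker must announce $\langle u,x\rangle$ and prove the announcement within the block. Rewards then have to supply only the cosine, and an LWE sample does exactly that.

\section{Storage Control}

We now consider the structure of the wind-storage study in \citet{lu}. A state $(i,e)$ consists of a storage level $i\in\{0,\ldots,C\}$ and an exogenous condition $e$ from a finite set. An action $a$ lies in a fixed integer interval containing zero and moves the level to $i+a$, subject to $0\le i+a\le C$. The reward $r(e,a)\in[0,1]$ is concave in $a$. The prediction gives the law $\rho_{b,j}$ of the next exogenous condition at each phase.

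The Bayesian value affects decisions only through the marginal values
\[
m_b^*(i):=\sum_e\rho_{b,K-1}(e)\bigl(V_b(i,e)-V_b(i-1,e)\bigr),\qquad i=1,\ldots,C.
\]
Let $\mathcal K$ be the set of nonincreasing vectors in $[-1,1]^C$. Let $\Gamma_{b+1}$ be the map that backward induction through block $b+1$ induces from marginal values at the end of that block to those at the end of block $b$. The learner is greedy for the marginal values
\[
m_b:=\mathrm{Proj}_{\mathcal K}(\Theta_b\phi_b),\qquad
\Theta_b:=\frac{B}{4\sqrt T}\sum_{c\le b-2}\bigl(\Gamma_{c+1}(m_{c+1})-m_c\bigr)\phi_c^\top .
\]

\begin{theorem}[Polynomial-Time Learning for Storage]\label{thm:storage}
Let $\Theta\in\mathbb R^{C\times d}$ have rows of norm at most $B$, and put $\eta^2=T^{-1}\sum_{b\le T}\E\|m_b^*-\Theta\phi_b\|_2^2$. For every $K$ and every prediction process,
\[
\Loss_T\le\beta L^2\bigl(2\sqrt C\,\eta+4C\sqrt B\,T^{-1/4}\bigr)+\beta HL/T.
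\]
\end{theorem}

The proof is in Appendix~\ref{app:storage}. Each block requires one backward induction and one isotonic projection. Table~\ref{tab} compares the settings.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Predictions that suffice & Running time\\
\midrule
Independent \citep{lu} & $\widetilde O(1+\beta^2H^2L/\varepsilon^2)$ & $\mathrm{poly}(N)$\\
Correlated, linear values & $\widetilde O(1+|\cS|d\beta^2H^2L/\varepsilon^2)$ & $\exp(L^{1/2-o(1)})$ to $\exp(O(L\log^2N))$\\
Storage, linear marginal values & $\mathrm{poly}(N)$ & $\mathrm{poly}(N)$\\
\bottomrule
\end{tabular}
\caption{Cost of learning to accuracy $\varepsilon$. In the second row, the two upper bounds come from different algorithms, and the lower bound uses Assumption~\ref{as:lwe}.}\label{tab}
\end{table}

\section{Conclusion}

Under temporal correlation, the block-feedback Bellman equation and its statistical rate persist, while learning requires time exponential in a power of $H/K$. Longer predictions therefore reduce the computation needed for learning, in addition to improving decisions. Concave storage problems remain tractable at every prediction horizon.

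The correct power of $H/K$, between $1/2$ and $1$, remains open. Our hard instances also have quasi-polynomially many states in $L$ and need $K$ of order at least $\log L$. We do not know whether either requirement can be removed.

\appendix
\section*{Appendix Roadmap}
Appendix~\ref{app:bellman} establishes the Bellman equation and a loss bound used throughout. Appendices~\ref{app:stat} and~\ref{app:upper} treat the two general learners. Appendix~\ref{app:hard} proves the lower bound and depends only on Appendix~\ref{app:bellman}. Appendix~\ref{app:storage} treats storage.

\section{Bellman Theory}\label{app:bellman}

\subsection{Proof of Theorem~\ref{thm:bellman}}
The right-hand side of \eqref{eq:bellman} is a $\beta$-contraction on adapted $[0,H]^{\cS}$-valued processes under the essential supremum norm. It therefore has a unique fixed point. For a policy $\pi$, define
\[
\Delta_b:=J_b(V_b)-r_b^\pi-\beta M_b^\pi V_b\ge0,\qquad D_b:=J_b(V_b)-\E[G_b^\pi\mid\cF_b].
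\]
Since $G_b^\pi=r_b^\pi+\beta M_b^\pi G_{b+1}^\pi$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:perf}
D_b=\Delta_b+\beta M_b^\pi\,\E[D_{b+1}\mid\cF_b].
\end{equation}
The vectors $D_b$ are bounded. Iterating shows that $D_b\ge\Delta_b\ge0$, and that $D_b=0$ when all $\Delta_c$ vanish. \qed

\subsection{From Value Errors to Policy Loss}
Write $\mathrm{sp}(v)=\max_sv(s)-\min_sv(s)$.

\begin{lemma}\label{lem:loss}
If $\pi$ is greedy for $v_b$ in each block $b\le T$, then
\[
\Loss_T(\pi)\le\frac{\beta L}{T}\sum_{b=1}^T\E\,\mathrm{sp}(v_b-V_b)+\frac{\beta HL}{T}.
\]
\end{lemma}
\begin{proof}
Greediness gives $\Delta_b=J_b(V_b)-J_b(v_b)+\beta M_b^\pi(v_b-V_b)$, whose entries are at most $\beta\,\mathrm{sp}(v_b-V_b)$. Iterating \eqref{eq:perf} and using $D_{T+1}\le H$ yields
$\E\|D_b\|_\infty\le\sum_{c=b}^T\beta^{c-b}\E\|\Delta_c\|_\infty+\beta^{T+1-b}H$. We then average over $b\le T$.
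\end{proof}

\section{Sample Complexity}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:stat}}
We combine the mixing of occupancy measures \citep{ds} with exponential weights under delayed feedback \citep{wo}. Put $g_b(\pi,s)=G_b^\pi(s)-G_b^{\widehat\pi}(s)$.

\paragraph{Step 1. The weighted regret is zero.}
Let $\bar\nu_b=\sum_\pi\nu_b(\pi,\cdot)$ and $\bar w_b=\sum_\pi w_b(\pi,\cdot)$. By the definition of the learner's rule,
\[
\bar\nu_br_b^{\widehat\pi}=\sum_\pi\nu_b(\pi,\cdot)r_b^\pi,\qquad
\bar\nu_bM_b^{\widehat\pi}=\sum_\pi\nu_b(\pi,\cdot)M_b^\pi .
\]
The second identity gives $\bar\nu_b=\bar w_b+\beta\bar\nu_{b-1}M_{b-1}^{\widehat\pi}$. Expanding this recursion, and the one for $\nu_b$, we obtain
\[
\sum_{b\ge1}\bar\nu_br_b^{\widehat\pi}=\sum_{b\le T}\bar w_bG_b^{\widehat\pi},\qquad
\sum_{b\ge1}\nu_b(\pi,\cdot)r_b^\pi=\sum_{b\le T}w_b(\pi,\cdot)G_b^\pi .
\]
The first identity now shows that $\sum_{b\le T}\langle w_b,g_b\rangle=0$.

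\paragraph{Step 2. Bound the range and the delay.}
A rule that is greedy for $v\in[0,H]^{\cS}$ has block reward between $J_b(0)-\beta H$ and $J_b(0)$. The same holds for mixtures of such rules. All returns therefore lie within $\beta H$ of $J_b(0)$, and $\|g_b\|_\infty\le2\beta H$.

Let $w_b^*$ be proportional to $\exp(\lambda\sum_{c<b}g_c)$. Truncation after block $b-1$ changes $g_c$ by at most $\beta^{b-c}H$, so $\|Z_b-\sum_{c<b}g_c\|_\infty\le\beta HL$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\|w_b-w_b^*\|_1\le\lambda\beta HL$.

\paragraph{Step 3. Conclude.}
The exponential-weights inequality and Steps 1--2 give
\[
\max_{\pi,s}\sum_{b\le T}g_b(\pi,s)
\le\frac{\log(|\Pi||\cS|)}\lambda+\sum_{b\le T}\langle w_b^*,g_b\rangle+2\lambda T\beta^2H^2
\le\frac{\log(|\Pi||\cS|)}\lambda+4\lambda T\beta^2H^2L .
\]
Optimizing $\lambda$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}
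Take a $1/T$-net of the ball of radius $B$ in $\mathbb R^d$ with at most $(3BT)^d$ points. For each choice of net points $(\theta_s)_{s\in\cS}$, let $\Pi$ contain the policy that is greedy for $H\langle\theta_s,\phi_b\rangle$, clipped to $[0,H]$. By Lemma~\ref{lem:loss}, one of these policies has loss at most $2\beta HL\eta_1+3\beta HL/T$. Also, $\log(|\Pi||\cS|)\le2|\cS|d\log(3BT)$. For $T\ge L$, the claim follows from Theorem~\ref{thm:stat}, because $L/T\le\sqrt{L/T}$ and $3+4\sqrt2<9$. For $T<L$, it follows from the bound $\Loss_T\le2\beta H$ given by Step 2 above. \qed

\section{Computational Upper Bound}\label{app:upper}

\subsection{Calibration Implies Accuracy}
For even $p$, write $\tn{x}=(T^{-1}\sum_{b\le T}\E\|x_b\|_p^p)^{1/p}$. Powers of vectors are taken entrywise.

\begin{lemma}\label{lem:cal}
Let $\xi_b,\xi_b^*,g_b$ be bounded adapted vectors with $\|\xi_b-\xi_b^*\|_p\le A$. Let $y_b$ be bounded, and put $\bar y_b=\E[y_b\mid\cF_b]$. Suppose that, for constants $\varrho<1$ and $\epsilon\ge0$,
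\[
\|\bar y_b-\xi_b^*\|_p\le\varrho\,\E\bigl[\|\xi_{b+1}-\xi_{b+1}^*\|_p\mid\cF_b\bigr],\qquad
\frac1T\sum_{b\le T}\bigl\langle(\xi_b-g_b)^{p-1},\xi_b-y_b\bigr\rangle\le\epsilon^p .
\]
Then $(1-\varrho)\tn{\xi-\xi^*}\le2\tn{\xi^*-g}+\epsilon+AT^{-1/p}$.
\end{lemma}
\begin{proof}
We take expectations in the second hypothesis, which replaces $y_b$ by $\bar y_b$. H\"older's inequality then gives
\[
\tn{\xi-g}^p\le\epsilon^p+\tn{\xi-g}^{p-1}\tn{\bar y-g}.
\]
Considering separately whether $\tn{\xi-g}$ exceeds $\epsilon$, we get $\tn{\xi-g}\le\epsilon+\tn{\bar y-g}$. The first hypothesis and Jensen's inequality give $\tn{\bar y-\xi^*}\le\varrho\tn{\xi-\xi^*}+AT^{-1/p}$, where the last term accounts for block $T+1$. Two applications of the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1. The forecasts are calibrated.}
Fix a state and omit it from the notation. Let $\Psi_b=(\xi_b,\phi_b)^{\otimes(p-1)}$, so $\|\Psi_b\|_2^2\le2^{p-1}$, and let $U_b=\sum_{c\le b}(y_c-\xi_c)\Psi_c$. Then $\langle U_{b-2},\Psi_b\rangle=Q_b(\xi_b)$. In each of the three cases of the algorithm, $(y-\xi_b)Q_b(\xi_b)\le1$ for all $y\in[0,1]$. Therefore
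\[
\|U_b\|_2^2-\|U_{b-1}\|_2^2\le2+2\|\Psi_{b-1}\|_2\|\Psi_b\|_2+\|\Psi_b\|_2^2\le2^{p+1}.
\]
For every $\theta$ with $\|\theta\|_2\le B$, it follows that
\[
\sum_{b\le T}(\xi_b-\langle\theta,\phi_b\rangle)^{p-1}(\xi_b-y_b)
=-\bigl\langle(1,-\theta)^{\otimes(p-1)},U_T\bigr\rangle\le(2B)^p\sqrt T .
\]

\paragraph{Step 2. Apply the contraction.}
Let $A=|\cS|^{1/p}$, $\xi_b^*=V_b/H$, and $g_b(s)=\langle\theta_s,\phi_b\rangle$ for parameters attaining $\eta_p$. The map $J_{b+1}$ is $\beta A$-Lipschitz in $\ell_p$, and $\beta A\le\sqrt\beta$. Lemma~\ref{lem:cal} thus applies with $\varrho=\sqrt\beta$ and $\epsilon=2AB\,T^{-1/(2p)}$. Since $(1-\sqrt\beta)^{-1}\le2L$,
\[
\tn{\xi-\xi^*}\le2LA\bigl(2\eta_p+3B\,T^{-1/(2p)}\bigr).
\]
Lemma~\ref{lem:loss} bounds the loss by $2\beta HL\tn{\xi-\xi^*}+\beta HL/T$. Using $\beta A\le1$ gives the stated bound.

The polynomial $Q_b$ is $Tp2^p$-Lipschitz on $[0,1]$, so each bisection takes $O(p+\log T)$ steps. In the realizable case, we take $T=\lceil(13BHL^2/\varepsilon)^{2p}\rceil$. \qed

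\section{Lower Bound for Learning}\label{app:hard}

\subsection{The Hard Instance}

\paragraph{Parameters.}
By Bertrand's postulate, $n^3<q<2n^3$. Put $\chi(t)=\cos(2\pi t/q)$ and $\bar\chi=\E\chi(\zeta)$. Then $\bar\chi\ge e^{-\pi^2/50}-\pi/q\ge1/2$. The noise is symmetric, so $\E\chi(t+\zeta)=\bar\chi\chi(t)$. Define
\[
\delta=\frac1{128n^2},\qquad\kappa=\frac\delta8,\qquad\tau=\frac{\gamma\bar\chi}{16\,q^\ell}.
\]
The hypotheses on $L$ and $\ell$ give $\beta\ge1-\kappa$ and $(2\ell+2)/q\le\kappa$. For $|t|\le nq$, let
\[
f(t)=1-\frac{t^2}{2n^2q^2}\in[\tfrac12,1],\qquad
\psi(t)=\frac{1+f(t)-\delta\chi(t)}{2\beta(1-\kappa)}.
\]

\begin{lemma}\label{lem:psi}
For $|t|\le nq$, we have $0\le\psi(t)\le1$.
\end{lemma}
\begin{proof}
If $|t|\le q/6$, then $\chi(t)\ge1/2$. If $|t|>q/6$, then $f(t)\le1-1/(72n^2)\le1-3\delta/2$. In both cases, $f(t)-\delta\chi(t)\le1-\delta/2$. The numerator of $\psi$ is thus positive and at most $2-\delta/2$. The denominator is at least $2(1-2\kappa)=2-\delta/2$.
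\end{proof}

\paragraph{Algebraic notation.}
We identify $\F$ with $\{0,\ldots,q-1\}$ and index the $n$ coordinates by $\{0,1\}^\ell$. For $z,z'\in\F^\ell$, let
\[
\eq(z,z')=\prod_{j=1}^\ell\bigl(z_jz_j'+(1-z_j)(1-z_j')\bigr).
\]
The multilinear extension of $x\in\F^n$ is $\widetilde x(z)=\sum_ix_i\,\eq(z,i)$. We split $x=x^{(0)}+n^2x^{(1)}$ over the integers, with entries $0\le x_i^{(0)}<n^2$ and $0\le x_i^{(1)}<2n$. The integers $\langle u,x^{(0)}\rangle$ and $\langle u,x^{(1)}\rangle$ are less than $q$, so their residues determine the integer $\langle u,x\rangle\in[0,nq]$.

\paragraph{Exogenous randomness.}
Let $x_0,x_1,\ldots$ be uniform in $\F^n$, and let $I_b=\langle u,x_b\rangle$, computed over the integers. For each block $b$, draw a fair bit $\iota_b$, uniform elements $z_b^*\in\F^\ell$ and $k_b\in\F$, and a noise variable $\zeta_b$. All these variables are independent. Set
\[
Y_b=I_{b-1}+k_b\,\widetilde u(z_b^*)+\zeta_b\bmod q .
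\]

\paragraph{States and rewards.}
Two absorbing states have rewards $1$ and $0$. Every other state has reward $1/2$. To \emph{stop with payoff $w\in[-1,1]$} means to move to the first absorbing state with probability $(1+w)/2$, and to the second otherwise.

The main states are arranged in stages $0,\ldots,K-1$. Every transition that does not stop advances the stage by one modulo $K$. Stage $0$ consists of the \emph{claim states}
\[
(z,c,\alpha)\in\F^\ell\times\F\times\{0,\ldots,nq\}.
\]
A claim state is \emph{true} if $\widetilde u(z)=c$. A state in stage $j\in\{1,\ldots,\ell+1\}$ stores $z\in\F^\ell$, elements $\omega,z_1',\ldots,z_{j-1}'\in\F$, and a register $h\in\F$. Stages $\ell+2,\ldots,K-1$ are copies of the claim states, which advance deterministically.

\paragraph{Predicted rows.}
In block $b$, write $x=x_{b-1}$. When the stage of a state equals the phase, its rows are as follows.
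\begin{itemize}
\item \emph{Stage $0$.} An action is either \emph{quit} or an announcement $(t_0,t_1)\in\F^2$ with $t:=t_0+n^2t_1\le nq$. Under every action, with probability $\kappa$, the process stops with payoff
\[
w_b(z,c,\alpha)=\iota_b\,\mathbf 1\{z=z_b^*\}\,\chi(Y_b-\alpha-k_bc).
\]
Otherwise, quitting stops with payoff $\tau/(\gamma(1-\kappa))$, and an announcement stops with payoff $0$ with probability $1-\psi(t-\alpha)$. If the process continues, it draws $\omega\in\F$ uniformly and sets $h=c+\omega t_0+\omega^2t_1$.
\item \emph{Stage $j\in\{1,\ldots,\ell\}$.} An action is a polynomial $g$ over $\F$ of degree at most two. If $g(0)+g(1)\ne h$, the process stops with payoff $0$. Otherwise it draws $z_j'\in\F$ uniformly and sets $h=g(z_j')$.
\item \emph{Stage $\ell+1$.} An action is a pair $(c',\alpha')\in\F\times\{0,\ldots,nq\}$. Let
\[
W(z')=\eq(z,z')+\omega\,\widetilde{x^{(0)}}(z')+\omega^2\,\widetilde{x^{(1)}}(z').
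\]
If $c'W(z')\ne h$, the process stops with payoff $0$. Otherwise it reaches the claim state $(z',c',\alpha')$ at the start of the next block.
\end{itemize}
Each stage has at most $q^3$ actions, and we duplicate actions to obtain a common action set. The variables $\omega$ and $z_j'$ are transition outcomes, so the prediction does not reveal them.

We add $n$ \emph{signal states}, which cannot be reached from other states, and two more absorbing states with reward $1/2$. At phase $0$ of block $b$, signal state $i$ moves to the first of these with probability $x_{b,i}/q$, and to the second otherwise. Thus $x_b$ can be read from $\Sigma_b$.

Let $P$ be the kernel of mean rows. For every state and phase not specified above, the predicted row is the row of $P$. Finally, let $\cF_b$ be generated by $\Sigma_1,\ldots,\Sigma_b$, and set
\[
\phi_b=\tfrac12\bigl(1,\,x_b/(q\sqrt n)\bigr)^{\otimes2}.
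\]
Then $\|\phi_b\|_2\le1$. Each stage has at most $q^{2\ell+2}$ states, and this remains true of stage $0$ after adding the $n+4$ extra states.

\subsection{The Bayesian Value of the Hard Instance}

Call an announcement in block $b$ \emph{correct} if $(t_0,t_1)=(\langle u,x^{(0)}\rangle,\langle u,x^{(1)}\rangle)$. In that case $t=I_{b-1}$.

\begin{lemma}[Within-block verification]\label{lem:sumcheck}
Start a block in a claim state, make an announcement, and condition on reaching stage $1$. If the state is true and the announcement is correct, some rule ends the block in a true claim state with probability one, with any desired $\alpha'$. Otherwise, every rule ends in a true claim state with probability at most $\kappa$.
\end{lemma}
\begin{proof}
This is the analysis of the sum-check protocol. The polynomial $\widetilde uW$ has degree at most two in each variable, and
\[
\sum_{i\in\{0,1\}^\ell}\widetilde u(i)W(i)=\widetilde u(z)+\omega\langle u,x^{(0)}\rangle+\omega^2\langle u,x^{(1)}\rangle .
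\]
After $z_1',\ldots,z_j'$ are drawn, call the register \emph{valid} if it equals the sum of $(\widetilde uW)(z_1',\ldots,z_j',\cdot)$ over $\{0,1\}^{\ell-j}$. Let $g_j^*$ be this sum as a polynomial in $z_j'$.

In the first case, the register is valid initially. Playing $g_j^*$ at stage $j$ passes the test and keeps it valid. The choice $c'=\widetilde u(z')$ then passes the last test.

In the second case, the initial register is valid only if $\omega$ is a root of a nonzero polynomial of degree at most two. This has probability at most $2/q$. If the register is invalid at stage $j$, any accepted $g$ differs from $g_j^*$. The new register is then valid with probability at most $2/q$. If the register is invalid at stage $\ell+1$, any accepted $c'$ differs from $\widetilde u(z')$. A union bound gives $(2\ell+2)/q\le\kappa$.
\end{proof}

It is convenient to center values by the map $V\mapsto2V/H-1$. The first two absorbing states have centered values $1$ and $-1$. At a state with reward $1/2$, the centered value is $\gamma$ times the expected centered value of the next state.

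\begin{lemma}[Exact solution]\label{lem:value}
The centered Bayesian value of a claim state is
\begin{equation}\label{eq:value}
X_b(z,c,\alpha)=\tau\bigl(1+\mathbf 1\{\widetilde u(z)=c\}\,f(I_b-\alpha)\bigr).
\end{equation}
At every other state, $V_b$ equals the optimal value of the MDP with kernel $P$. Moreover, at a true claim state $s$, a block rule whose first action is not the correct announcement has $\Delta_b(s)\ge H\tau/6$.
\end{lemma}
\begin{proof}
By uniqueness in Theorem~\ref{thm:bellman}, it suffices to check that the proposed values satisfy \eqref{eq:bellman}.

\emph{Step 1. Other states.}
The claim is immediate for absorbing and signal states. If a block starts in a nonzero stage, the stage never equals the phase, and the process never starts a later block in a claim state. It uses only rows of $P$, so the optimal value under $P$ satisfies the equation there.

\emph{Step 2. Action values at a claim state.}
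Consider block $b$ with terminal values \eqref{eq:value}. False claim states are worth $\tau$. True claim states are worth at most $2\tau$, with equality when $\alpha'=I_b$. Every first action receives the common term $\gamma\kappa\,w_b(z,c,\alpha)$. By Lemmas~\ref{lem:psi} and~\ref{lem:sumcheck}, the remaining value under optimal later actions is as follows.
\begin{itemize}
\item Quitting gives $\tau$.
\item A correct announcement at a true state gives
\[
(1-\kappa)\,\psi(I_{b-1}-\alpha)\,\beta\cdot2\tau=\tau\bigl(1+f(I_{b-1}-\alpha)-\delta\chi(I_{b-1}-\alpha)\bigr)\ge4\tau/3 .
\]
\item Every other announcement gives at most $(1-\kappa)\beta\,\tau(1+\kappa)\le\tau$.
\end{itemize}
The centered gap at a true state is at least $\tau/3$, which is $H\tau/6$ in the original units. The optimal centered value of the block is
\begin{equation}\label{eq:blockvalue}
\gamma\kappa\,w_b(z,c,\alpha)+\tau+\tau\,\mathbf 1\{\widetilde u(z)=c\}\bigl(f(I_{b-1}-\alpha)-\delta\chi(I_{b-1}-\alpha)\bigr).
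\end{equation}

\emph{Step 3. Average over the new prediction.}
On the event $z_b^*=z$, the argument of $\chi$ in $w_b$ is congruent to
\[
I_{b-1}-\alpha+k_b(\widetilde u(z)-c)+\zeta_b .
\]
If the state is false, this is uniform in $\F$ given $\cF_{b-1}$, and $\chi$ has mean zero. If the state is true, $\chi$ has conditional mean $\bar\chi\chi(I_{b-1}-\alpha)$. The event $\{\iota_b=1,\ z_b^*=z\}$ has probability $q^{-\ell}/2$, and $\gamma\kappa\bar\chi q^{-\ell}/2=\tau\delta$. Hence
\[
\gamma\kappa\,\E[w_b(z,c,\alpha)\mid\cF_{b-1}]=\tau\delta\,\mathbf 1\{\widetilde u(z)=c\}\,\chi(I_{b-1}-\alpha).
\]
This cancels the cosine in \eqref{eq:blockvalue}, leaving $X_{b-1}(z,c,\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Step 1. Realizability.}
The constant $1$ is a linear function of $\phi_b$ with coefficient norm $2$. This covers every state other than the claim states. For a claim state, let $v=(-\alpha/(nq),\,u/\sqrt n)$, so that $\|v\|_2^2\le2$. Then
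\[
(I_b-\alpha)^2/(n^2q^2)=\langle2v\otimes v,\phi_b\rangle .
\]
By \eqref{eq:value}, $V_b/H=(1+X_b)/2$ is linear in $\phi_b$ with coefficient norm at most $1+3\tau\le2$. This proves part 1.

\paragraph{Step 2. The prediction process.}
The prediction $\Sigma_b$ is a fixed function of $x_{b-1}$ and of the fresh variables $(x_b,\iota_b,z_b^*,k_b,\zeta_b)$, and it determines $x_b$. This gives stationarity, the Markov property, and independence at distance two. The rows average to $P$ by construction.

Consider a policy that ignores predictions. A signal state can be visited only at the first step, which is followed by absorption. From any other start, the random rows met in block $b$ are at stages $0$ and $\ell+1$. They depend on $(x_{b-1},\iota_b,z_b^*,k_b,\zeta_b)$, which is independent of the rows met in earlier blocks. The probability of each path from stage $0$ to stage $\ell+1$ does not depend on these variables. Each row therefore has conditional mean $P$ given the observed states and actions. This proves part 2.

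\paragraph{Step 3. Simulate the predictions.}
Given an LWE sample $(x',Y)$, draw $\iota_b,z_b^*,k_b$ and set
\[
x_{b-1}=x'-k_b\bigl(\eq(z_b^*,i)\bigr)_i\bmod q,\qquad Y_b=Y .
\]
Then $x_{b-1}$ is uniform and independent of $(z_b^*,k_b)$ and of the noise $\zeta$. Moreover, $Y\equiv\langle u,x_{b-1}\rangle+k_b\widetilde u(z_b^*)+\zeta$. These variables thus have the required joint law. When $\iota_b=0$, the prediction does not use $Y_b$, and we may choose $x_{b-1}$ freely.

The kernel $P$ does not depend on $u$. At stage $0$, the payoff $w_b$ has mean zero, because $I_{b-1}$ is uniform modulo $q$ for $u\ne0$. At stage $\ell+1$, the variable $W(z')$ is a constant plus a sum of $n$ independent terms in $\F$, whose law we compute by convolution. Every entry of every prediction can therefore be supplied to the learner, to any requested number of bits, in polynomial time.

\paragraph{Step 4. Obtain a predictor of inner products.}
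Guess the coordinate $u_0=\widetilde u(0)$. The guess is right with probability $1/2$, and then $s^*=(0,u_0,0)$ is a true claim state. Since $\gamma,\bar\chi\ge1/2$, the assumed loss is at most $H\tau/256$. By \eqref{eq:perf} and Lemma~\ref{lem:value}, for $b$ uniform in $\{1,\ldots,T\}$, the learner's first action at $s^*$ in block $b$ is incorrect with probability at most $6/256<1/32$. Conditional on $\iota_b=0$, this probability is at most $1/16$.

Draw $b$, set $\iota_b=0$, and draw and fix the learner's seed and all variables that determine $\Sigma_1,\ldots,\Sigma_b$ except $x_{b-1}$. This uses fewer than $T$ LWE samples. For any $x\in\F^n$, we can now run the learner with $x_{b-1}=x$ and sample its first action at $s^*$ in block $b$. Let $\widehat I(x)$ be the announced integer $t$, or zero if it quits. By Markov's inequality, with probability at least $1/2$ over the fixed variables,
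\[
\mathbb P\bigl(\widehat I(x)=\langle u,x\rangle\bigr)\ge7/8\qquad\text{for uniform }x .
\]

\paragraph{Step 5. Recover the secret.}
We use linear self-correction \citep{blr}. If $x$ is uniform in $\F^n$, so is $x+e_i$, where $e_i$ is a coordinate vector. Hence $\widehat I(x+e_i)-\widehat I(x)\equiv u_i\pmod q$ with probability at least $3/4$. A majority vote over $O(\log n)$ trials for each coordinate recovers $u$ with probability at least $9/10$. The total success probability is at least $\frac12\cdot\frac12\cdot\frac9{10}>\frac15$. The learner is run $O(n\log n)$ times, which proves part 3. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}
Take $K=\ell+2$, $H=1024n^2K$, and $\varepsilon=2^{-14}Hq^{-\ell}$. Then $1024n^2\le L\le1024n^2+1$ and $N=\exp(O(\log^2n))$. By Theorem~\ref{thm:hard}, a learner with the stated running time would solve $\mathrm{LWE}_n$ in time $\exp(O(n^{1-2c}))$. This contradicts Assumption~\ref{as:lwe}. \qed

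\section{Storage Control}\label{app:storage}

\subsection{Contraction of Marginal Values}

\begin{lemma}\label{lem:slopes}
The map $\Gamma_{b+1}$ sends $\mathcal K$ into itself and is $\beta$-Lipschitz there in the Euclidean norm. Moreover, $m_b^*\in\mathcal K$ and $m_b^*=\E[\Gamma_{b+1}(m_{b+1}^*)\mid\cF_b]$.
\end{lemma}
\begin{proof}
Let $v$ be a function on $\{0,\ldots,C\}$ with increments $m\in\mathcal K$, and fix $e$. The function $i\mapsto\max_a\{r(e,a)+\gamma v(i+a)\}$ is the sup-convolution of the concave sequences $\gamma v$ and $a\mapsto r(e,-a)$, restricted to $\{0,\ldots,C\}$. Its increments are obtained by merging $\gamma m$ with the increments of the second sequence, sorting in decreasing order, and keeping $C$ fixed consecutive positions. They belong to $\mathcal K$.

Sorting is nonexpansive in the Euclidean norm by the rearrangement inequality, and so is deleting coordinates. The one-period map is therefore $\gamma$-Lipschitz. Averaging over $e$ preserves both properties, and $\Gamma_{b+1}$ is a composition of $K$ such averages. Iterating \eqref{eq:bellman} from zero keeps the marginal values in the closed convex set $\mathcal K$. Averaging \eqref{eq:bellman} over $\rho_{b,K-1}$ and taking increments gives the last identity.
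\end{proof}

\subsection{Proof of Theorem~\ref{thm:storage}}
Put $y_b=\Gamma_{b+1}(m_{b+1})\in\mathcal K$, $E_b=(y_b-m_b)\phi_b^\top$, and $\lambda=B/(4\sqrt T)$. Then $\|E_b\|_F^2\le4C$, $\Theta_1=\Theta_2=0$, and $\Theta_{b+2}=\Theta_{b+1}+\lambda E_b$. Consequently,
\[
\|\Theta_{b+2}-\Theta\|_F^2-\|\Theta_{b+1}-\Theta\|_F^2\le2\lambda\langle\Theta_b-\Theta,E_b\rangle+12\lambda^2C .
\]
The projection satisfies $\langle\Theta_b\phi_b-m_b,\,m_b-y_b\rangle\ge0$. Summing over $b$, we obtain
\[
\sum_{b\le T}\langle m_b-\Theta\phi_b,m_b-y_b\rangle\le-\sum_{b\le T}\langle\Theta_b-\Theta,E_b\rangle\le\frac{B^2C}{2\lambda}+6\lambda CT\le4BC\sqrt T .
\]
By Lemma~\ref{lem:slopes}, Lemma~\ref{lem:cal} applies with $p=2$, $\varrho=\beta$, and $A=2\sqrt C$. It gives
\[
\|m-m^*\|_{T,2}\le L\bigl(2\eta+4\sqrt{BC}\,T^{-1/4}\bigr).
\]
The last exogenous condition of a block is independent of the final storage level. In the gap $\Delta_b$ of Lemma~\ref{lem:loss}, we may therefore replace $V_b$ by its average over $\rho_{b,K-1}$. The span of the resulting value error is at most $\|m_b-m_b^*\|_1\le\sqrt C\,\|m_b-m_b^*\|_2$. Substituting this into Lemma~\ref{lem:loss} proves the theorem. \qed

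\end{document}
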